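# Euclidean Distance Matrix Completion from Range-Limited and Corrupted Samples via Factored Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a low-rank first-order method for Euclidean Distance Matrix Completion (EDMC) that converges globally and linearly when the sampling probabilities are unknown and depend on the distances. Li and Sun proved such convergence for uniform sampling, from $O(\mu^2r^3\kappa^2n\log n)$ exact distances. Our theorem asks instead that pairs be sampled inside overlapping incoherent patches, which the algorithm does not know. It has two consequences. (i) For random points in a cube, suppose that only pairs within a range $\rho$ are measured, each with probability $p$. Recovery holds for all $\rho$ and $p$ once the expected degree is $C\log n$, even with a constant fraction of adversarial errors at every point. (ii) In the setting of Li and Sun, $O(n(\chi\log n+\mu r\log^3(2\mu r)))$ distances suffice, where $\chi\le\mu r+1$ is the kurtosis of the point set. This bound is free of $\kappa$ and can be of smaller order than the worst-case optimal rate $\mu rn\log n$.

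## I. Introduction

The EDMC problem asks for $n$ points in $\mathbb R^r$, given some of their pairwise distances. In sensor networks and molecular conformation, mostly close pairs are measured, some close pairs are missed, and some measurements are wrong. The convergence theory of low-rank methods, however, largely assumes exact distances sampled uniformly. We prove one theorem that covers both situations.

### A. Preliminaries and Motivations

Let $P^\star\in\mathbb R^{n\times r}$ have rows $\mathbf p_i^\star$, rank $r$, and $P^{\star\top}\mathbf 1=0$. Its Gram matrix $G^\star=P^\star P^{\star\top}=U\Sigma U^\top$ has nonzero eigenvalues $\sigma_1^\star\ge\dots\ge\sigma_r^\star$, and $\kappa=\sigma_1^\star/\sigma_r^\star$. The configuration is $\mu$-incoherent if $\|U\|_{2,\infty}^2\le\mu r/n$. Put
$$\omega_{ij}=(e_i-e_j)(e_i-e_j)^\top,\qquad g(G)_{ij}=\langle G,\omega_{ij}\rangle .$$
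The squared distances $g(G^\star)_e$ are measured on a set $\Omega$ of pairs.

Li and Sun [1, Thm. II.1] analyze Asymmetric Projected Gradient Descent (APGD) when all pairs are sampled with the same probability $p\gtrsim\mu^2r^3\kappa^2\log n/n$. After a spectral initialization, the squared error contracts by $1-c/(\mu r\kappa^2)$ per step. They identify realistic sampling as a separate obstacle and leave it open. It is a real obstacle for APGD, whose initialization and search direction are unbiased only under uniform sampling. We therefore ask:

**Q1:** *Can a low-rank first-order method converge globally, from nearly the fewest possible samples, when the geometry decides which distances are seen?*

### B. Related Work

Under uniform sampling, trace minimization needs $O(\nu rn\log^2n)$ distances, where $\nu$ is a coherence adapted to the basis $\omega_{ij}$ [2]. A Riemannian method converges globally with resampling [3]. Reweighted least squares converges locally from $O(\nu rn\log n)$ distances [4].

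For ordinary matrix completion, the minimax rate $\mu rn\log n$ has now been attained by nuclear norm minimization [5], [6] and by a non-convex method [7], improving on [8]. These results also sample uniformly. They do not directly cover the setting of [1], because the coherence of a distance matrix is not controlled by $\mu$. An example is a set of points on a sphere together with its center.

For range-limited sampling, the closest work is that of Javanmard and Montanari [9]. They analyze a semidefinite program when *every* pair within range is measured. Their stress matrix is a sum of projections over cliques, and our condition (A3) is taken from that construction. Karbasi and Oh [10] allow missed pairs and obtain approximate localization. Our sample graph may be too sparse to contain useful cliques.

Sparse outliers have been treated in matrix completion [11], [12], for complete distance matrices [13], and with anchors [14]. We know of no published exact recovery guarantee for a low-rank iteration on sparsely sampled, range-limited distances.

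### C. Major Contributions and Organization

- Theorem II.1 replaces uniform sampling by unknown probabilities that may depend on the configuration. It covers the unit-ball rule, the Bernoulli rule, and their combinations, at logarithmic degree.
- Under the hypotheses of [1], it improves the sample size, improves the contraction factor to $1-c/(\mu r)$, and tolerates the optimal order $1/(\mu r)$ of adversarial errors per point.
- The main tool, Lemma II.1, is an $\ell_1$ form of universal rigidity that holds over the whole positive semidefinite cone.

| Method | Sampling | Order of sample size | Global | Outliers per point |
|---|---|---|---|---|
| Trace minimization [2] | uniform | $\nu rn\log^2n$ | yes | not treated |
| Reweighted least squares [4] | uniform | $\nu rn\log n$ | no | not treated |
| APGD [1] | uniform | $\mu^2r^3\kappa^2n\log n$ | yes | not treated |
| Semidefinite program [9] | all pairs in range | $n\log n$, fixed $r$ | yes | not treated |
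| **Corollary II.1** | uniform | $n(\chi\log n+\mu r\log^3(2\mu r))$ | yes | fraction $c/(\mu r)$ |
| **Corollary II.2** | random pairs in range | $n\log n$, fixed $r$ | yes | constant fraction |

Several ideas are borrowed. The split into heavy and light parts follows Kahn and Szemerédi [15]. Gaussian PAC-Bayes smoothing for lower tails appears in [16]. Restarted mirror descent on a sharp objective is used in [17], and sketched matrix multiplicative weights come from [18]. The refinement step adapts the trimming of [11] and the preconditioning of [19].

*Organization:* Section II states the model, the algorithm and the theorem, and reduces the theorem to three lemmas. Section III discusses limitations. The proofs are in the appendices.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{2,1}$ are the maximum and the sum of the row norms. For a set $S$ of unordered pairs, $\|M\|_{q,S}^q=\sum_{e\in S}|M_e|^q$, and $\deg S$ is its maximum degree. With $J=I-\mathbf 1\mathbf 1^\top/n$, a symmetric $E$ is *centered* if $E=JEJ$. Constants $C,c>0$ are absolute and may change between lines.

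## II. Mathematical Setup and Main Result

Let $\bar U=[\mathbf 1/\sqrt n,\ U]$ and $\Pi=I-\bar U\bar U^\top$. Write $u_i$ and $\bar u_i$ for the rows of $U$ and $\bar U$. The range $\mathcal A$ of $\bar U$ consists of the affine functions evaluated at the points.

Let patches $V_1,\dots,V_m$, of sizes $n_a$, cover $[n]$. They form a *$(K,\chi,\Theta)$-cover* if $m\le\Theta$ and:

- **(A1)** For all $a$ and $v\in\mathcal A$, $\ \|v_{V_a}\|_\infty^2\le\frac K{n_a}\|v_{V_a}\|_2^2$ and $\|v_{V_a}\|_4^4\le\frac\chi{n_a}\|v_{V_a}\|_2^4$.
- **(A2)** For all $a$ and $v\in\mathcal A$, $\ \|v\|_2^2\le\Theta\|v_{V_a}\|_2^2$.
- **(A3)** For all $v\in\mathbb R^n$, $\ \operatorname{dist}(v,\mathcal A)^2\le\Theta\sum_a\operatorname{dist}(v_{V_a},\mathcal A_{V_a})^2$.

Thus each patch is incoherent and not too flat, and the patches overlap enough to determine affine functions. Necessarily $K\ge r+1$, and $\chi=K$ is always allowed. For a $\mu$-incoherent configuration, the single patch $[n]$ is a cover with $K=\mu r+1$ and $\Theta=1$.

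Pairs enter $\Omega$ independently, with probabilities $\pi_{ij}$ such that
$$\pi_{ij}\ge d/n_a\ \text{ for distinct } i,j\in V_a,\qquad \sum_j\pi_{ij}\le\Theta d\ \text{ for all } i. \tag{1}$$
An adversary sees $P^\star$ and $\Omega$, and chooses $S^\star\subset\Omega$ with $\deg S^\star\le h$. We observe $Y_e=g(G^\star)_e$ on $\Omega\setminus S^\star$ and arbitrary values $Y_e$ on $S^\star$.

With a large absolute constant $C_1$, set
$$L=C_1K\Theta^7,\qquad \bar d=2\Theta d,\qquad \vartheta=\sqrt{K\Theta/n},\qquad j_0=\lceil\log_2(\kappa(nL)^6)\rceil .$$
Condition (A2) gives $n_a\ge n/\Theta$, so (A1) gives $\|\bar u_i\|\le\vartheta$. We use the following convex loss and subgradient:
$$F(G)=\frac1{\bar d}\sum_{e\in\Omega}|g(G)_e-Y_e|,\qquad W(G)=\frac1{\bar d}\sum_{e\in\Omega}\operatorname{sign}(g(G)_e-Y_e)\,\omega_e .$$

### A. Main Result

The algorithm uses the scalar parameters above, but not the patches or the $\pi_{ij}$. An upper bound on $\sigma_1^\star$ and a lower bound on $\sigma_r^\star$ may replace their values.

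**Algorithm 1 (factored descent).**

1. Start from $P=0$ and $R=r\sigma_1^\star$. Repeat $j_0$ times: $P\leftarrow\mathrm{Halve}(P,R)$ and $R\leftarrow R/2$. Call the result $P_1$.
2. For $k=1,2,\dots$, with $P=P_k$:
   - Compute the residuals $\xi_e=g(PP^\top)_e-Y_e$ on $\Omega$.
   - If $h\ge1$, let $\theta_i$ be the $2h$-th largest $|\xi_e|$ at vertex $i$, or $0$ if there are fewer edges. Reset $\xi_{ij}$ to zero whenever $|\xi_{ij}|>\max(\theta_i,\theta_j)$.
   - With $\eta=1/(128\bar d\vartheta^2)$ and $\Pi_P$ the projection onto the range of $P$, set
$$P_{k+1}=P-\eta\,(I-\tfrac12\Pi_P)\Big(\sum_{e\in\Omega}\xi_e\omega_e\Big)P(P^\top P)^{-1}.$$

**Algorithm 2 ($\mathrm{Halve}(P_0,R)$).** Put $\varepsilon=c/L^2$, $T=\lceil\varepsilon^{-2}\log n\rceil$ and $k_0=\lceil C\beta\varepsilon^{-2}\log(nTj_0)\rceil$, where $\beta\ge1$ is the confidence parameter. Let $\psi$ be the Taylor polynomial of $\exp$ of degree $\lceil10\varepsilon T\rceil$.

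1. For $l\le r$ put $b_l=\vartheta(\|P_0e_l\|+\sqrt R)$. Clip column $l$ of $P_0$ entrywise to $[-b_l,b_l]$, obtaining $\tilde P$. Let $\mathcal X$ be the set of probability vectors $x=(x^0,(x^\pm_{il}))$ with $x^\pm_{il}\le2b_l^2/(LR)$. Define
$$Q(x)_{il}=\tilde P_{il}+LR\,(x^+_{il}-x^-_{il})/b_l .$$
2. For $t=1,\dots,T$:
   - Set $Q_t=Q(x_t)$, where $x_t$ minimizes $\frac{\varepsilon}{LR}\sum_{t'<t}\langle\bar W_{t'}Q_{t'},Q(x)\rangle+\sum x\log x$ over $\mathcal X$.
   - For $s=1,\dots,T$, draw a fresh standard Gaussian $\Xi\in\mathbb R^{n\times k_0}$. Let $Z_{ts}$ be $\psi(-\frac\varepsilon2\sum_{s'<s}W_{ts'})\Xi$, rescaled so that $\|Z_{ts}\|_F^2=8LR$. Put $G_{ts}=Q_tQ_t^\top+Z_{ts}Z_{ts}^\top$ and $W_{ts}=W(G_{ts})$.
   - Put $\bar W_t=\frac1T\sum_sW_{ts}$.
3. Choose the $G_{ts}$ with the smallest loss. Return an $n\times r$ factor, with orthogonal columns, of the best rank-$r$ approximation of $JG_{ts}J$.

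Gram matrices are stored only through their factors.

**Theorem II.1.** *Let $\beta\ge1$. Suppose that $P^\star$ has a $(K,\chi,\Theta)$-cover, that (1) holds, and that*
$$d\ge C\beta\big[\chi\log n+K\log^2K\,\log(K\Theta)\big],\qquad 0\le h\le\frac{c\,d}{K\Theta^6}. \tag{2}$$
*Then with probability at least $1-6n^{-\beta}$, Algorithm 1 satisfies, for all $k\ge1$,*
$$\min_{O\in O(r)}\|P_k-P^\star O\|_F^2\le\Big(1-\frac1{1024L}\Big)^{k-1}\frac{\sigma_r^\star}{n}. \tag{3}$$
*Step 1 costs $|\Omega|\,j_0\,(\beta L\log(nj_0))^{O(1)}$ real operations. Each later iteration costs $O(|\Omega|r+nr^2)$.*

Taking a single patch gives the improvement of [1] under its own hypotheses.

**Corollary II.1 (uniform sampling).** *Let $P^\star$ be $\mu$-incoherent, and let $\chi=\max_{0\ne v\in\mathcal A}n\|v\|_4^4/\|v\|_2^4\le\mu r+1$. Suppose every pair is sampled with probability $p$, where*
$$np\ge C\beta\big[\chi\log n+\mu r\log^3(2\mu r)\big],\qquad h\le c\,np/(\mu r).$$
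*Then the conclusion of Theorem II.1 holds with $L=O(\mu r)$.*

**Corollary II.2 (range-limited sampling).** *Fix $r$, and draw the points independently and uniformly from $[0,1]^r$. Let $0<\rho\le\sqrt r$ and $0<p\le1$. Sample each pair at distance at most $\rho$ with probability $p$, and no other pair. If*
$$np\rho^r\ge C_r\beta\log n,\qquad h\le c_r\,np\rho^r,$$
*then the conclusion of Theorem II.1 holds for the centered configuration with $L=O_r(\rho^{-7(r+4)})$, with probability at least $1-7n^{-\beta}$.*

Corollary II.2 is proved in Appendix D. The running time there is polynomial for every admissible $\rho$, and nearly linear when $1/\rho$ is polylogarithmic.

The theorem rests on three lemmas. For $A\in\mathbb R^{n\times r}$ and symmetric $E$, define
$$\mathcal B=\{B:\|B\|\le1,\ \|B\|_{2,\infty}\le\vartheta\},\qquad [A]=\max_{B\in\mathcal B}\langle B,A\rangle,\qquad \|E\|_\diamond=\|\Pi E\Pi\|_*+[JEU].$$

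**Lemma II.1 (rigidity).** *Under (1) and (2), with probability at least $1-5n^{-\beta}$, we have $\deg\Omega\le\bar d$ and the following. For every centered $E$, with $M=g(E)$, and every $S\subset\Omega$ with $\deg S\le3h$,*
$$\Pi E\Pi\succeq0\ \Longrightarrow\ \bar d\,\|E\|_\diamond\le L\|M\|_{1,\Omega}\ \text{ and }\ \|M\|_{1,S}\le\tfrac1{100}\|M\|_{1,\Omega}, \tag{4}$$
$$\Pi E\Pi=0\ \Longrightarrow\ \bar d\vartheta^2\|E\|_F^2\le L\|M\|_{2,\Omega}^2\ \text{ and }\ \|M\|_{2,S}^2\le\tfrac1{100}\|M\|_{2,\Omega}^2. \tag{5}$$

The next two lemmas assume only that $\Omega$ has the properties in Lemma II.1.

**Lemma II.2 (global phase).** *Let $P_0$ have orthogonal columns, with $P_0^\top\mathbf 1=0$ and $\|P_0P_0^\top-G^\star\|_\diamond\le R$. With probability at least $1-n^{-\beta}/j_0$, the output of $\mathrm{Halve}(P_0,R)$ has the same properties with $R/2$ in place of $R$.*

**Lemma II.3 (local contraction).** *Let $E_k=P_kP_k^\top-G^\star$. If $P_k^\top\mathbf 1=0$ and $\|E_k\|_F\le(nL)^{-4}\sigma_r^\star$, then $P_{k+1}^\top\mathbf 1=0$ and $\|E_{k+1}\|_F\le(1-\frac1{1024L})\|E_k\|_F$.*

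The proofs are in Appendices A, B and C.

### B. Proof of Theorem II.1

We first record some elementary bounds:
$$\frac{\|A\|_{2,1}}{\sqrt n}\le[A]\le\|A\|_*,\qquad \|\bar U^\top A\|_*\le[A],\qquad [\Pi A]\le2[A],\qquad [AH]\le[A]\,\|H\|. \tag{6}$$
For the first lower bound, let $B$ have rows of length $n^{-1/2}$ parallel to those of $A$. For the second, take $B=\bar UO$ with $\|O\|\le1$. The others follow directly. Hence $\|E\|_\diamond\le2\|E\|_*$, and $\|E\|_F\le2\sqrt n\|E\|_\diamond$ for centered $E$.

Condition on the event of Lemma II.1. Since $\|G^\star\|_\diamond\le r\sigma_1^\star$, Lemma II.2 applies $j_0$ times. With probability at least $1-n^{-\beta}$ it gives
$$\|E_1\|_F\le2\sqrt n\,r\sigma_1^\star2^{-j_0}\le(nL)^{-4}\sigma_r^\star .$$
Induction with Lemma II.3, followed by Lemma E.3, proves (3).

For the cost, each $Z_{ts}$ needs $O(k_0\varepsilon T)$ sparse matrix-vector products. Each coordinate of $x_t$ is the minimum of its cap and a common multiple of an explicit exponential, and that multiple is found by sorting. The truncation is a singular value decomposition of an $n\times(r+k_0)$ matrix. The thresholds $\theta_i$ are found by linear-time selection. ∎

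**Remark II.1 (comparison).** The sample size in Corollary II.1 never exceeds that of [1] in order. It is $O(\mu rn\log n)$ whenever $\mu r\le\exp((\log n)^{1/3})$, and it can be smaller. A regular grid $\{1,\dots,N\}^r$ has $\mu\le3$ and $\chi\le3$. For $r\asymp\sqrt{\log n}$ it needs $O(n\log n)$ distances, whereas $\mu rn\log n\asymp n\log^{3/2}n$.

**Remark II.2 (sharpness).** In the spirit of the block example of [20], put $N$ points at each of $\pm e_1,\dots,\pm e_r$ and the rest at the origin. Then $\chi\asymp\mu r=n/(2N)$. Exchanging a point at $e_1$ with one at $-e_1$ changes fewer than $4N$ distances. With probability at least $1/2$, at most $4np/(\mu r)$ of them are sampled. So the order of $h$ in Corollary II.1 cannot be raised.

If $2Np\le\frac12\log(2N)$, the graph on the first axis has isolated vertices at both ends, with probability tending to one as $N\to\infty$. So the term $\chi\log n$ is also needed, for instance when $\chi\le\sqrt n$. In Corollary II.2, logarithmic degree is already the order required for connectivity [21].

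### C. Why a Second Factor

For any $\bar P$ with $\bar P\bar P^\top=G^\star$ and any symmetric $W$,
$$\langle W,QQ^\top+ZZ^\top-G^\star\rangle=2\langle WQ,Q-\bar P\rangle+\langle W,\ ZZ^\top-(Q-\bar P)(Q-\bar P)^\top\rangle. \tag{7}$$
Descent on $Q$ controls the first term on the right. The quadratic error in the second term is what makes the problem non-convex. The auxiliary factor $Z$ competes with that error, which removes the need for a spectral estimate and hence for knowledge of the $\pi_{ij}$.

## III. Conclusion and Discussion

Global linear convergence in EDMC survives geometry-dependent sampling and adversarial errors, and needs fewer samples than in [1]. The result has three limitations.

- It concerns a different algorithm and does not improve the guarantee for APGD itself.
- The global phase is much costlier than a spectral initialization. Our bound per round grows like $L^{14}$, up to logarithms. The exponents are not optimized, and no experiments were run.
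- We do not know whether the factor $\log^3(2\mu r)$ is needed. For very large $\mu r$, it leaves our bound up to a factor $\log^2n$ above $\mu rn\log n$.

## Appendix A: Proof of Lemma II.1

### A. A Decomposition and Upper Bounds

Put $z_j=(1,u_j/\vartheta)$. This is a fixed linear image of $\bar u_j$, and $\|z_j\|^2\le2$.

Let $E$ be centered, with $\nu=\|E\|_\diamond$ and $A=EU$. By duality, $A=A'+A''$ with $\|A'\|_*+\vartheta\|A''\|_{2,1}=[A]$. Then $E=X+A''U^\top+UA''^\top$, where
$$X=\Pi E\Pi+A'U^\top+UA'^\top-U(U^\top A)U^\top .$$
By (6), $\sum_i|E_{ii}|\le\|X\|_*+2\vartheta\|A''\|_{2,1}\le3\nu$.

An eigendecomposition gives $-2X_{ij}=\langle x_i,y_j\rangle$, with $\|x_i\|=\|y_i\|$ and $\sum\|x_i\|^2=2\|X\|_*$. Put $f_i=(E_{ii},-2\vartheta A''_i)$ and $w_i=\|x_i\|^2+\|f_i\|$. For all $i,j$, the matrix $M=g(E)$ satisfies
$$M_{ij}=\langle x_i,y_j\rangle+\langle f_i,z_j\rangle+\langle z_i,f_j\rangle. \tag{8}$$
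Moreover $\sum_iw_i\le11\nu$ and $|M_{ij}|\le\sqrt2(w_i+w_j)$.

If $\Pi E\Pi=0$, write instead $E=AU^\top+UA^\top$ with $A=(I-\frac12UU^\top)EU$, so that $\|A\|_F^2\le\frac12\|E\|_F^2$. Then (8) holds with $x_i=y_i=0$ and $f_i=(2\langle u_i,A_i\rangle,-2\vartheta A_i)$. Here $\sum\|f_i\|^2\le4\vartheta^2\|E\|_F^2$.

Consequently, for any set $S$ of pairs,
$$\|M\|_{1,S}\le16\deg S\,\|E\|_\diamond,\qquad \|M\|_{2,S}^2\le16\deg S\,\vartheta^2\|E\|_F^2\ \ \text{if }\Pi E\Pi=0. \tag{9}$$

### B. One Patch

In this subsection and in Appendix F, there is a single patch and $\vartheta^2=K/n$. All pairs have probability $p=d/n$, where $d\ge C\beta(\chi\log n+K\log^3K)$.

**Claim A.1.** *With probability at least $1-4n^{-\beta}$, every centered $E$ satisfies*
$$\|E\|_\diamond\le C\tfrac Kd\|M\|_{1,\Omega}\ \text{ if }\Pi E\Pi\succeq0,\qquad \|E\|_F^2\le C\tfrac nd\|M\|_{2,\Omega}^2\ \text{ if }\Pi E\Pi=0. \tag{10}$$

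Fix a small absolute $\gamma>0$ and a power of two $\Lambda=2^\ell\in[K/\gamma,2K/\gamma)$. The constant in the hypothesis on $d$ is chosen after $\gamma$, so that $n\ge d\ge\beta\Lambda\ell^3$. The other constants below do not depend on $\gamma$. Appendix F shows that the next two statements hold together with probability at least $1-4n^{-\beta}$.

**Lemma A.1 (heavy vertices).** *For every $\mathcal I\subset[n]$ with $|\mathcal I|\le n/\Lambda$, each $i\in\mathcal I$ has a set $\mathcal N_i$ of neighbors such that $H_i:=\sum_{j\in\mathcal N_i}\bar u_j\bar u_j^\top\succeq\frac p4I$, and no vertex lies in more than $D=30d/\Lambda$ of these sets.*

**Lemma A.2 (level sets).** *Let $(M_{ij})_{i<j}$ be any array of the form (8) with $\|x_i\|^2=\|y_i\|^2\le\tau$. Let $t>0$ satisfy $\tau/t\in\{1,2,4,\dots,\Lambda^2\}$. Let $\mathcal E$ be the set of pairs that meet $I_1\subset[n]$ and avoid $I_2\subset[n]$, and put*
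$$\mathcal C=t^{-2}\sum_i(\tau\|x_i\|^2+\|f_i\|^2)+\min(|I_1|,n-|I_1|)+|I_2|+n/\Lambda .$$
*Then*
$$\#\{e\in\mathcal E:|M_e|>3t\}\le\frac4p\,\#\{e\in\mathcal E\cap\Omega:|M_e|>t\}+\frac{Cn\,\mathcal C}{\Lambda\ell^2}.$$

*Proof of the first bound in (10).* Scale $E$ so that $\nu=n/11$, and hence $\sum w_i\le n$. Let $B\in\mathcal B$ attain $[EU]$ and put $B'=JB-U$. Then $\|B'\|\le2$ and $\|B'\|_{2,\infty}\le3\vartheta$.

Positivity gives $\|\Pi E\Pi\|_*=\operatorname{tr}E-\langle U,EU\rangle$. Also $E=-\frac12JMJ$ and $\mathbf 1^\top M\mathbf 1=2n\operatorname{tr}E$. Therefore
$$\nu=\langle Z,M\rangle,\qquad Z=\frac{\mathbf 1\mathbf 1^\top}{2n}-\frac{B'U^\top+UB'^\top}4,\qquad |Z_{ij}|\le\frac{2K}n,\qquad \|Z\|_{2,\infty}\le2\vartheta .$$
Let $\mathcal I=\{i:w_i>\Lambda\}$, so $|\mathcal I|\le n/\Lambda$.

*Pairs meeting $\mathcal I$.* They contribute $\langle Z',M\rangle$, where $Z'_{ij}=1_{i\in\mathcal I}(2-1_{j\in\mathcal I})Z_{ij}$. For $i\in\mathcal I$ put $v_i=\sum_jZ'_{ij}\bar u_j$, so $\|v_i\|\le4\vartheta$. Define $Q_{ij}=\bar u_j^\top H_i^{-1}v_i$ for $i\in\mathcal I$ and $j\in\mathcal N_i$, and zero elsewhere. Then
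$$(Z'-Q)\bar U=0,\qquad |Q_{ij}|\le16K/d,\qquad \sum_jQ_{ij}^2=v_i^\top H_i^{-1}v_i\le64K/d .$$

Each column of $Q$ has at most $D$ nonzero entries. Cauchy–Schwarz gives $\|Q\|^2\le64DK/d\le C\gamma$, and each column has $\ell_1$ norm at most $C\gamma$. Likewise $\|Z'\|_F^2\le16\gamma$, and each column of $Z'$ has $\ell_1$ norm at most $4\gamma$.

Pair $Z'-Q$ with the three terms of (8). The first gives at most $C\sqrt\gamma\,n$, by spectral–nuclear duality. The second gives zero. The third gives at most $C\gamma\sum\|f_j\|$. Thus
$$\langle Z',M\rangle\le32\tfrac Kd\|M\|_{1,\Omega}+C\sqrt\gamma\,n .$$

*Pairs avoiding $\mathcal I$.* Those with $|M_e|\le3/\Lambda$ contribute at most $6n\sqrt K/\Lambda\le6\gamma n$.

For $\tau\in\{1,2,4,\dots,\Lambda\}$, let $I_2=\{i:w_i>\tau\}$ and $I_1=\{i:w_i>\tau/2\}$, except that $I_1=[n]$ when $\tau=1$. The resulting sets $\mathcal E_\tau$ partition the pairs avoiding $\mathcal I$, and $|M_e|\le3\tau$ on $\mathcal E_\tau$. For powers of two $t\in[1/\Lambda,\tau]$, put
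$$\mathcal E_{\tau,t}=\{e\in\mathcal E_\tau:3t<|M_e|\le6t\}.$$
Set $x_i,y_i,f_i$ to zero on $I_2$, which does not change $M$ on $\mathcal E_\tau$. Lemma A.2 then applies with $\mathcal C\le5n\tau/t^2$. So each class satisfies
$$|\mathcal E_{\tau,t}|\le\frac8p\#\{e\in\mathcal E_\tau\cap\Omega:|M_e|>t\}\qquad\text{or}\qquad|\mathcal E_{\tau,t}|\le\frac{Cn^2\tau}{\Lambda\ell^2t^2}.$$

For classes of the first kind, use $|Z_e|\le2K/n$ and $\sum_{t<|M_e|}t\le2|M_e|$. Together they contribute at most $C\frac Kd\|M\|_{1,\Omega}$.

By Cauchy–Schwarz, a class of the second kind contributes at most $\frac{Cn}{\ell\sqrt\Lambda}(\tau\|Z\|_{2,\mathcal E_{\tau,t}}^2)^{1/2}$. There are at most $6\ell^2$ classes, and
$$\sum_{\tau,t}\tau\|Z\|_{2,\mathcal E_{\tau,t}}^2\le\sum_{i<j}(1+2w_i+2w_j)Z_{ij}^2\le10K .$$
A second use of Cauchy–Schwarz bounds their total by $Cn\sqrt{K/\Lambda}\le C\sqrt\gamma\,n$.

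Altogether $n/11\le C\frac Kd\|M\|_{1,\Omega}+C\sqrt\gamma\,n$. For small $\gamma$ this is the first bound.

*Proof of the second bound in (10).* Use the representation with $x_i=y_i=0$, and scale so that $\|E\|_F^2=n^2/(4K)$. Then $\sum\|f_i\|^2\le n$ and
$$\sum_{i<j}M_{ij}^2\ge\tfrac12\|JMJ\|_F^2=\frac{n^2}{2K}.$$
Let $\mathcal I=\{i:\|f_i\|^2>\Lambda\}$. The vector $(\langle f_i,z_j\rangle)_j$ lies in $\mathcal A$. So for $i\in\mathcal I$, Lemma A.1 gives
$$\sum_j\langle f_i,z_j\rangle^2\le\frac4p\sum_{j\in\mathcal N_i}\langle f_i,z_j\rangle^2\le\frac4p\sum_{j\in\mathcal N_i}(2M_{ij}^2+4\|f_j\|^2).$$
Summing over $i$,
$$\sum_{i\in\mathcal I}\sum_jM_{ij}^2\le\frac{32}p\big(\|M\|_{2,\Omega}^2+Dn\big)+4|\mathcal I|n\le\frac{32}p\|M\|_{2,\Omega}^2+\frac{Cn^2}\Lambda .$$

Pairs avoiding $\mathcal I$ have $|M_e|\le3\sqrt\Lambda$. Those with $|M_e|\le3/\sqrt\Lambda$ contribute at most $9n^2/\Lambda$. For $t=2^k/\sqrt\Lambda$ with $0\le k<\ell$, apply Lemma A.2 with $\tau=t$, $I_1=[n]$ and $I_2=\mathcal I$, so that $\mathcal C\le3n/t^2$. Multiply by $36t^2$ and sum over $t$. This bounds the remaining pairs by $\frac Cp\|M\|_{2,\Omega}^2+Cn^2/\Lambda$.

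Hence $n^2/(2K)\le\frac Cp\|M\|_{2,\Omega}^2+C\gamma n^2/K$, which proves Claim A.1 for small $\gamma$. ∎

### C. Gluing the Patches

By (1) and independent thinning, $\Omega$ contains on each $V_a$ an Erdős–Rényi graph with probability $d/n_a$. Apply Claim A.1 there with $\beta_a=\beta\log(n\Theta)/\log n_a$. Its hypothesis follows from (2), because $n_a\ge n/\Theta$ and $n_a\ge d\ge K$ give $\beta_a\le\beta(1+2\log\Theta/\log K)$. So (10) holds on every patch with probability at least $1-4n^{-\beta}$. Chernoff's bound gives $\deg\Omega\le\bar d$ with probability at least $1-n^{-\beta}$. The rest of the proof is deterministic.

Give a subscript $a$ to the objects of patch $a$, padded with zeros, and put $\vartheta_a=\sqrt{K/n_a}\in[\vartheta/\sqrt\Theta,\vartheta]$. Since $\Pi_a=\Pi_a\Pi$, the conditions on $\Pi E\Pi$ pass to each patch. Centering on a patch changes neither $g(E)$ there nor $\|E\|_{\diamond,a}$.

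By (A3), $\mathcal L=\sum_a\Pi_a\succeq\Pi/\Theta$, and its kernel is $\mathcal A$. By (A2), applied to $Uv$ minus its mean on $V_a$, the singular values of $C_a=U_a^\top U$ lie in $[\Theta^{-1/2},1]$.

Write $E=\Pi E\Pi+E'$, where $E'=AU^\top+UA^\top+UHU^\top$, $A=\Pi EU$ and $H=U^\top EU$. Then
$$\Pi_aE'U_a=\Pi_aAC_a^\top,\qquad U_a^\top E'U_a=U_a^\top AC_a^\top+C_aA^\top U_a+C_aHC_a^\top. \tag{11}$$

*The case $\Pi E\Pi\succeq0$.* Let $\nu=\max_a\|E\|_{\diamond,a}$. We have $\operatorname{tr}\Pi E\Pi\le\Theta\langle\mathcal L,E\rangle\le\Theta^2\nu$, so $\|E'\|_{\diamond,a}\le3\Theta^2\nu$. By (6) and (11),
$$[\Pi_aA]\le\sqrt\Theta\,[\Pi_aA]_a\le6\Theta^3\nu,\qquad\text{so}\qquad[\mathcal LA]\le6\Theta^4\nu .$$

For $B\in\mathcal B$ put $B'=\mathcal L^+B$, so $\|B'\|\le\Theta$. If $i$ lies in $m_i$ patches, row $i$ of $\mathcal LB'=\Pi B$ reads
$$m_iB'_i=(\Pi B)_i+\sum_{a:\,i\in V_a}(\bar U_a\bar U_a^\top B')_i .$$
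Thus $\|B'_i\|\le(2+\Theta)\vartheta$ and $B'\in3\Theta\mathcal B$. Since $\langle B,A\rangle=\langle B',\mathcal LA\rangle$, we get $[A]\le18\Theta^5\nu$.

As $\|U_a^\top A\|_*\le[A]$, the second identity in (11) gives $\|H\|_*\le\Theta(3\Theta^2\nu+2[A])$. Hence $\|E\|_\diamond\le58\Theta^6\nu$.

*The case $\Pi E\Pi=0$.* Let $\nu=\max_a\|J_aEJ_a\|_F$. By (11),
$$\|A\|_F^2\le\Theta\sum_a\|\Pi_aA\|_F^2\le\Theta^3\nu^2,\qquad\|H\|_F\le\Theta(\nu+2\|A\|_F).$$
Hence $\|E\|_F^2\le11\Theta^5\nu^2$.

Combining the two cases with (10) proves the first inequalities in (4) and (5). Combining them also with (9) gives, for $q=1$ and $q=2$ respectively,
$$\|M\|_{q,S}^q\le C\,\frac{K\Theta^6\deg S}{d}\,\|M\|_{q,\Omega}^q. \tag{12}$$
The bound on $h$ in (2) completes the proof. ∎

## Appendix B: Proof of Lemma II.2

For $G\succeq0$ and $M=g(G-G^\star)$, the triangle inequality and (4) give
$$F(G)-F(G^\star)\ge\frac{\|M\|_{1,\Omega}-2\|M\|_{1,S^\star}}{\bar d}\ge\frac{\|JGJ-G^\star\|_\diamond}{2L}. \tag{13}$$

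*The search set contains the truth.* Let $E=P_0P_0^\top-G^\star$. A polar decomposition of $U^\top P_0$ gives $P_0=UHO+B$, with $H\succeq0$, $O$ orthogonal and $B=\Pi P_0$. Put
$$\bar P=U\Sigma^{1/2}O,\qquad X=\Sigma^{1/2}-H,\qquad\Delta=\bar P-P_0=UXO-B .$$
We have $U^\top EU=H^2-\Sigma$ and $\Pi E\Pi=BB^\top$. Lemma E.3 and (6) therefore give $\|\Delta\|_F^2=\|X\|_F^2+\|B\|_F^2\le R$.

Next, $\Sigma^{1/2}X+XH=\Sigma-H^2$, and the two summands have inner product $\operatorname{tr}(X\Sigma^{1/2}XH)\ge0$. So $\|XH\|_F\le R$. Since
$$\Delta P_0^\top=(UXH-\Pi EU)U^\top+\Delta B^\top,$$
(6) gives $\|\Delta P_0^\top\|_{2,1}\le4\sqrt nR$. The columns of $P_0$ are orthogonal, so
$$\sum_{i,l}b_l|\Delta_{il}|\le\vartheta\sqrt r\big(\|\Delta P_0^\top\|_{2,1}+\sqrt{nR}\,\|\Delta\|_F\big)\le5\sqrt{K\Theta r}\,R\le LR .$$

Also $|\bar P_{il}|\le\vartheta\|\bar Pe_l\|\le b_l$, so clipping gives $|\bar P_{il}-\tilde P_{il}|\le\min(|\Delta_{il}|,2b_l)$. Hence $\bar P=Q(\bar x)$ for some $\bar x\in\mathcal X$. Every $x\in\mathcal X$ satisfies $|Q(x)_{il}|\le3b_l$ and
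$$\|Q(x)-\bar P\|_F^2\le4\sum_{i,l}b_l|Q(x)_{il}-\bar P_{il}|\le8LR. \tag{14}$$

*The outer loop.* We have $|(\bar W_tQ_t)_{il}|\le6b_l$. So the coefficients of the affine function $x\mapsto\langle\bar W_tQ_t,Q(x)\rangle/(LR)$ are at most $6$ in absolute value. Lemma E.4(a) gives
$$\frac1T\sum_t\langle\bar W_tQ_t,Q_t-\bar P\rangle\le C\varepsilon LR .$$

*The inner loop.* Fix $t$, and let $X_s$ be $\exp(-\varepsilon\sum_{s'<s}W_{ts'})$ normalized to unit trace. We have $\|W_{ts}\|\le2$. Also $\lambda_{\min}(\bar W_t)\le0$, because $\bar W_t\mathbf 1=0$. Lemma E.4(b) and (14) give
$$\frac1T\sum_s\big\langle W_{ts},\ 8LR\,X_s-(Q_t-\bar P)(Q_t-\bar P)^\top\big\rangle\le C\varepsilon LR .$$

The argument of $\psi$ has norm at most $\varepsilon T$. On that interval, Taylor's remainder bounds the relative error of $\psi$ by $e^{2\varepsilon T}(e/10)^{10\varepsilon T}\le\varepsilon$.

For a fixed vector $v$, we have $\|\Xi^\top v\|^2=(1\pm\varepsilon)k_0\|v\|^2$, except with probability $2e^{-k_0\varepsilon^2/8}$. Conditionally on the past, apply this to all vectors $\psi(\cdot)e_i$ and $\psi(\cdot)(e_i-e_j)$. With probability at least $1-n^{-\beta}/j_0$, for all $t,s,e$,
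$$g(Z_{ts}Z_{ts}^\top)_e=(1\pm C\varepsilon)\,8LR\,g(X_s)_e .$$
Since $\sum_{e\in\Omega}g(X_s)_e\le2\bar d$, replacing $8LR\,X_s$ by $Z_{ts}Z_{ts}^\top$ above costs at most $C\varepsilon LR$.

*Conclusion.* Convexity gives $F(G_{ts})-F(G^\star)\le\langle W_{ts},G_{ts}-G^\star\rangle$. By (7) and the bounds for the two loops, the average of the right side is at most $C\varepsilon LR$. By (13) and the choice of $\varepsilon$, the selected matrix $G=JG_{ts}J$ has $\|G-G^\star\|_\diamond\le R/6$.

Its rank-$r$ truncation $G_r$ is centered, and
$$\|G-G_r\|_*\le\operatorname{tr}G-\operatorname{tr}U^\top GU=\operatorname{tr}\Pi G\Pi\le R/6 .$$
Thus $\|G_r-G^\star\|_\diamond\le R/6+2R/6=R/2$. ∎

## Appendix C: Proof of Lemma II.3

Write $E=E_k$, $\epsilon=\|E\|_F/\sigma_r^\star$, $\Upsilon=\bar d\vartheta^2\ge1/n$, and $W=\sum\xi_e\omega_e$ after trimming. Since $W\mathbf 1=0$, the update preserves centering. Define
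$$\mathcal P(X)=X-(I-UU^\top)X(I-UU^\top),$$
and define $\mathcal P'$ in the same way with $\Pi_P$ in place of $UU^\top$.

From $(I-\Pi_P)U=-(I-\Pi_P)EU\Sigma^{-1}$ and equality of ranks, $\|\Pi_P-UU^\top\|\le\epsilon$. Since $(I-UU^\top)E(I-\Pi_P)=0$, it follows that $\|E-\mathcal PE\|_F\le\epsilon\|E\|_F$.

Let $M=g(\mathcal PE)$ and $s=\|M\|_{2,\Omega}$. By (5) and (9),
$$\frac\Upsilon L\|\mathcal PE\|_F^2\le s^2\le16\Upsilon\|\mathcal PE\|_F^2,\qquad\|g(E)-M\|_{2,\Omega}\le2n\epsilon\|E\|_F\le\frac s{100}.$$

*Trimming.* Let $S$ consist of $S^\star$ and the trimmed pairs. Then $\deg S\le3h$, and $\xi=g(E)$ on $\Omega\setminus S$. If $h=0$, then $S$ is empty. Otherwise, at least $h$ of the $2h$ largest residuals at a vertex are uncorrupted, so $h\theta_i^2\le\sum_{j:\,ij\in\Omega}g(E)_{ij}^2$. Hence
$$\|\xi\|_{2,S}^2\le h\sum_i\theta_i^2\le2\|g(E)\|_{2,\Omega}^2 .$$
In both cases $\|\xi\|_{2,S}\le1.5s$ and $\|\xi\|_{2,\Omega}\le2s$. By (5),
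$$\langle W,\mathcal PE\rangle=\sum_{e\in\Omega}\xi_eM_e\ge(0.99-0.01-0.15)s^2\ge s^2/2 .$$
Duality and (9) give $\|\mathcal PW\|_F^2\le16\Upsilon\|\xi\|_{2,\Omega}^2\le64\Upsilon s^2$. Therefore
$$\|\mathcal PE-\eta\mathcal PW\|_F^2\le\|\mathcal PE\|_F^2-\frac{\eta s^2}2\le\Big(1-\frac1{256L}\Big)\|E\|_F^2. \tag{15}$$

*Remainder.* Write the update as $P-\eta\Gamma$. Then $\Gamma P^\top+P\Gamma^\top=\mathcal P'W$, so
$$E_{k+1}=(\mathcal PE-\eta\mathcal PW)+(E-\mathcal PE)+\eta(\mathcal P-\mathcal P')W+\eta^2\Gamma\Gamma^\top .$$
We have
$$\eta\|W\|_F\le4n\eta s\le\tfrac18n^{3/2}\|E\|_F,\qquad\|(\mathcal P-\mathcal P')W\|_F\le2\epsilon\|W\|_F,\qquad\|\Gamma\|_F^2\le2\|W\|_F^2/\sigma_r^\star .$$
So the last three terms have total norm at most $n^3\epsilon\|E\|_F\le\|E\|_F/(1024L)$. Together with (15), this proves the lemma. ∎

## Appendix D: Proof of Corollary II.2

Implied constants here depend only on $r$. Divide the cube into $N^r$ equal cells, where $N=\lceil2\sqrt r/\rho\rceil$. A patch consists of the points in a block of $2\times\dots\times2$ cells. It has diameter at most $\rho$.

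For an affine function $\phi$ and a cell $Q$,
$$\sup_Q\phi^2\lesssim N^r\int_Q\phi^2,\qquad\sup_{[0,1]^r}\phi^2\lesssim N^{r+2}\int_Q\phi^2 .$$
Since $nN^{-r}$ is at least a large multiple of $\beta\log n$, Lemma E.1 shows that with probability at least $1-n^{-\beta}$, for all $Q$ and $\phi$,
$$\frac n2\int_Q\phi^2\le\sum_{\mathbf p_i^\star\in Q}\phi(\mathbf p_i^\star)^2\le2n\int_Q\phi^2 .$$
Condition on such a point set. Then $n_a\asymp nN^{-r}$, (A1) holds with $K,\chi\lesssim1$, and (A2) holds with constant $O(N^{r+2})$.

For (A3), let $\phi_a$ be the least-squares affine fit to $v$ on $V_a$, and put $s^2=\sum_a\|(v-\phi_a)_{V_a}\|_2^2$. Adjacent patches share a cell, so their fits satisfy
$$\sup_{[0,1]^r}|\phi_a-\phi_b|\lesssim s\sqrt{N^{r+2}/n}.$$
Every patch is within $rN$ steps of the first. Hence $\|v-\phi_1\|_2^2\lesssim N^{r+4}s^2$.

We may thus take $\Theta\asymp N^{r+4}$ and $d=npN^{-r}\asymp np\rho^r$. Expected degrees are $O(d)$, so (1) holds. Since $\log\Theta\lesssim\log n$, the condition on $d$ in (2) holds too.

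It remains to allow $h\asymp d$. Every sampled pair lies in a block with $N_0=\min(N,\lceil3\sqrt r\rceil+1)$ cells per side. By the same argument, the patches inside such a block form a cover of its points with $\Theta\lesssim1$. Inequality (12) is a deterministic consequence of (10) on the patches, so it holds inside each block with factor $O(\deg S/d)$.

Each pair lies in at most $N_0^r$ blocks. Summing over blocks gives the second inequalities in (4) and (5) whenever $h\le c_rd$. The proof of Theorem II.1 now applies unchanged. ∎

## Appendix E: Supporting Lemmas

**Lemma E.1 (matrix Chernoff [22, Thm. 5.1.1]).** *Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\mathbb EX$. Then $\mathbb E\lambda_{\min}(X)\ge0.63\lambda_--b\log k$, and*
$$\mathbb P(\lambda_{\min}(X)\le\lambda_-/2)\le ke^{-\lambda_-/(8b)},\qquad\mathbb P(\lambda_{\max}(X)\ge2\lambda_+)\le ke^{-\lambda_+/(3b)}.$$

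**Lemma E.2 ([23, Cor. 3]).** *Let $\zeta$ be a function of independent variables, and let $\zeta^{(j)}$ be its value after resampling the $j$-th. Let $\mathbb E'$ denote expectation over the resampling. If $\sum_j\mathbb E'(\zeta^{(j)}-\zeta)_+^2\le v$ almost surely, then $\mathbb P(\zeta<\mathbb E\zeta-t)\le e^{-t^2/(4v)}$.*

**Lemma E.3 ([24], [25, Lemma 5.4]).** *For $A,B\succeq0$, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$. For $P\in\mathbb R^{n\times r}$,*
$$\min_{O\in O(r)}\|P-P^\star O\|_F^2\le\frac{\|PP^\top-G^\star\|_F^2}{2(\sqrt2-1)\sigma_r^\star}.$$

**Lemma E.4 (regret bounds [26, Thm. 2.11], [18]).** *The following hold for arbitrary sequences of length $T$.*

*(a) Let $\mathcal X$ be a closed convex set of probability vectors in $\mathbb R^k$, and let $\|c_t\|_\infty\le b$. If $x_t$ minimizes $\varepsilon\sum_{t'<t}\langle c_{t'},x\rangle+\sum x\log x$ over $\mathcal X$, then for all $x\in\mathcal X$,*
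$$\sum_t\langle c_t,x_t-x\rangle\le\varepsilon b^2T+\varepsilon^{-1}\log k .$$

*(b) Let $W_s$ be symmetric $n\times n$ matrices with $\|W_s\|\le2$, and let $\varepsilon\le\frac12$. If $X_s\propto\exp(-\varepsilon\sum_{s'<s}W_{s'})$ has unit trace, then*
$$\sum_s\langle W_s,X_s\rangle\le\lambda_{\min}\Big(\sum_sW_s\Big)+4\varepsilon T+\varepsilon^{-1}\log n .$$

## Appendix F: Proof of Auxiliary Lemmas

Both proofs use the elementary inequalities $\ell n/\Lambda\ge\ell\log(en/\Lambda)\ge\log n$.

### A. Proof of Lemma A.1

*Full neighborhoods.* Fix $i$, and let $\zeta=\lambda_{\min}(\sum_{j:\,ij\in\Omega}\bar u_j\bar u_j^\top)$. Lemma E.1 gives
$$\mathbb E\zeta\ge0.63p(1-K/n)-\tfrac Kn\log(r+1)\ge0.6p .$$
Let $v$ be a unit bottom eigenvector. Resampling the pair $ij$ increases $\zeta$ with probability at most $p$, and by at most $\langle v,\bar u_j\rangle^2$. By (A1), Lemma E.2 applies with variance bound $p\chi/n$. So $\mathbb P(\zeta<p/2)\le e^{-d/(400\chi)}$. With probability at least $1-n^{-\beta}$, we have $\zeta\ge p/2$ for every $i$.

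*Sparse subgraphs.* We claim that whenever $|I'|\le n/\Lambda$ and $s=\max(|I'|,|I''|)$, at most $Ds/2$ ordered pairs in $I'\times I''$ are sampled.

A violation needs at least $u=Ds/4\ge7\beta\ell s$ distinct edges, whose expected number is at most $ps\min(s,n/\Lambda)$. Put $x=e\max(1,n/(s\Lambda))$. The binomial bound $\mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u$ gives probability at most $x^{-u}$.

For a given $s$ there are at most $(en/s)^{2s}\le(\Lambda x)^{2s}\le x^{4\ell s}$ pairs of sets. Also $s\log x\ge\log(en/\Lambda)$. So the claim fails with probability at most
$$\sum_sx^{-3\beta\ell s}\le n^{1-3\beta}\le n^{-\beta}.$$

*Peeling.* Form the bipartite sample graph with a left copy of $\mathcal I$ and a right copy of $[n]$. By the claim, every nonempty subgraph has a vertex of degree at most $D$. Remove such vertices one at a time. Discard the remaining edges of a removed left vertex, and keep those of a removed right vertex. Let $\mathcal N_i$ consist of the kept neighbors of $i$.

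Each right vertex keeps at most $D$ edges, and each left vertex loses at most $D$. Thus $\lambda_{\min}(H_i)\ge p/2-DK/n\ge p/4$ for small $\gamma$. ∎

### B. Proof of Lemma A.2

By scaling, take $t=1$. Fix one of the $2\ell+1\le n$ values of $\tau$. Put $\lambda=\lceil C\ell\rceil$ and $k=\lambda\tau^2$.

*A prior.* Consider parameters $\theta=(\hat x,\hat y,\hat f,I_1,I_2)$, with $\hat x_i,\hat y_i\in\mathbb R^k$ and $\hat f_i\in\mathbb R^{r+1}$. Define
$$\hat M_{ij}=\frac\tau k\langle\hat x_i,\hat y_j\rangle+\frac{\langle\hat f_i,z_j\rangle+\langle z_i,\hat f_j\rangle}{\sqrt\lambda},\qquad\mathcal H(\theta)=\{e\in\mathcal E:|\hat M_e|>2\}.$$
Under the prior $\mathbb Q_0$, all coordinates are independent standard Gaussians. Each set contains each vertex independently with probability $1/\Lambda$, and $I_1$ is then complemented with probability $1/2$.

For fixed $\theta$, $\mathbb E_\Omega\exp(\frac p2|\mathcal H|-|\mathcal H\cap\Omega|)\le1$. Average over $\mathbb Q_0$ and apply Markov's inequality. Then use the variational inequality $\mathbb E_{\mathbb Q}\varphi\le\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log\mathbb E_{\mathbb Q_0}e^\varphi$. With probability at least $1-n^{-\beta}$, for every $\tau$ and every distribution $\mathbb Q$,
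$$\tfrac p2\,\mathbb E_{\mathbb Q}|\mathcal H|\le\mathbb E_{\mathbb Q}|\mathcal H\cap\Omega|+\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+(\beta+1)\log n. \tag{16}$$
Also $|\Omega|\le nd$ with probability at least $1-n^{-\beta}$, by Chernoff's bound.

*A posterior.* Given $M$, $I_1$ and $I_2$, let $\mathbb Q$ fix the two sets. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_k$. Obtain the coordinates $\hat x_{il}$ and $\hat y_{il}$ and the vectors $\hat f_i$ by adding independent standard Gaussian noise to
$$\langle\mathbf g_l,x_i\rangle/\sqrt\tau,\qquad\langle\mathbf g_l,y_i\rangle/\sqrt\tau,\qquad\sqrt\lambda\,f_i .$$
By convexity of relative entropy, the Gaussian part costs at most $\lambda\sum_i(\tau\|x_i\|^2+\frac12\|f_i\|^2)$. The sets cost at most $\ell(\min(|I_1|,n-|I_1|)+|I_2|)+5n/\Lambda$. So the last two terms of (16) total at most $C\beta\ell\,\mathcal C$.

Under $\mathbb Q$, the products $\hat x_{il}\hat y_{jl}$ are independent over $l$ and have mean $\langle x_i,y_j\rangle/\tau$. Their factors are centered Gaussians of variance at most $2$. The noise from $\hat f$ in $\hat M_{ij}$ is Gaussian with variance at most $4/\lambda$. Bernstein's inequality for subexponential variables therefore gives
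$$\mathbb Q(|\hat M_e-M_e|>1)\le2e^{-ck/\tau^2}+2e^{-c\lambda}\le\Lambda^{-4}.$$
It follows that
$$\mathbb E_{\mathbb Q}|\mathcal H|\ge\tfrac12\#\{e\in\mathcal E:|M_e|>3\},\qquad\mathbb E_{\mathbb Q}|\mathcal H\cap\Omega|\le\#\{e\in\mathcal E\cap\Omega:|M_e|>1\}+nd\Lambda^{-4}.$$
Insert these bounds in (16). Since $\beta\ell/p\le n/(\Lambda\ell^2)$ and $n^2\Lambda^{-4}\le n\,\mathcal C/(\Lambda\ell^2)$, the lemma follows. ∎
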